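# Lambert Weights Make the Lazy Fully Probabilistic Design of Finite Tasks Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully probabilistic design (FPD) seeks the strategy whose closed loop has the least Kullback-Leibler divergence to an ideal density. The lazy FPD replaces this optimisation by a weighted Bayes rule. This paper asks whether any weight depending on the ratio of the ideal to the learnt predictor leads to the FPD optimum. It treats finite tasks with positive probabilities, a Dirichlet model, and a growing, eventually inactive bound on the weights. The original weight can miss the optimum by an arbitrary amount. A weight given by the lower branch of the Lambert function reaches it almost surely in every environment. For a given ideal and at least three responses, no other regular increasing weight does so, apart from two free constants and the values unused in the limit. With one running average per state and stage, the same weight solves the finite-horizon Markov FPD from a single trajectory. Under a forgetting tuned without knowledge of the environment, the excess divergence is $O(t^{-\theta})$ for every $\theta<1$. The proofs rest on a convex potential, which yields convergence for every regular increasing weight.

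**Keywords:** decision making, lazy learning, weighted Bayes rule, Lambert function, almost sure convergence.

## 1 Introduction

A decision maker using fully probabilistic design (FPD) [11, 12] states its aims as an ideal probability density (pd) of the closed-loop behaviour. It then minimises the Kullback-Leibler divergence (KLD) of the actual closed loop to this ideal. The standard solution needs an environment model and dynamic programming.

The lazy FPD of Kárný, Macek and Guy [13] avoids both. It learns a single closed-loop model by a weighted Bayes rule and samples actions from its marginal. The proposed weight is the ratio of the ideal pd to a closed-loop pd, which may be replaced by the learnt predictor. Later work [7, 20] demonstrates the approach on examples. The theory in [13] shows that the *predictor* approaches the ideal when the true closed-loop pd is used in the ratio. It leaves open how close the *actual loop* comes. A predictor equal to the ideal merely returns the ideal decision rule, whatever the environment is.

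Related schemes do not settle this matter. With weights equal to fixed rewards, the expected reward is maximised, both by sampled updates [2] and by exact ones [4, 17]. Powers of a density ratio are known to minimise $\alpha$-divergences in variational inference [6], and Rényi and Tsallis variants of the design have been studied [10, 14]. KL-learning [3] solves a KLD control problem on-line, but one in which the controller chooses the transition probabilities themselves.

The present paper shows, for finite tasks with positive probabilities, that the lazy FPD can solve the FPD exactly. If $r$ is the ratio of the ideal to the predictor and $\epsilon$ is a positive lower bound on the ideal, the proper weight is the root $W\ge1$ of

$$W-1-\ln W=\ln(r/\epsilon).$$

To the best of the author's knowledge, this weight, its uniqueness and the underlying convergence result are new. The other real branch of the Lambert function occurs in policy optimisation for a different reason [19].

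Section 2 describes the algorithm and Section 3 poses the questions. Section 4 answers them. Section 5 gives an example and Section 6 concludes.

Throughout, bold letters denote finite sets, pds are probability mass functions, and $D(P\|Q)=\sum P\ln(P/Q)$. The symbol $\mathsf E_t$ means expectation given all that precedes the $t$-th action, and $K$ is a deterministic constant that may change between lines. Limits and $O(\cdot)$ bounds of random quantities hold almost surely (a.s.), possibly with random constants.

## 2 Lazy FPD with a General Weight

A data record $d=(a,x)$ consists of an action $a\in\boldsymbol a$ and a response $x\in\boldsymbol x$, where $|\boldsymbol a|,|\boldsymbol x|\ge2$. A *task* is a pair of an unknown environment $F(x|a)>0$ and a known ideal pd $I(d)>0$. A decision rule $S(a)$ produces the closed-loop pd $SF$. Set

$$G(a)=\sum_xF(x|a)\ln\frac{F(x|a)}{I(a,x)},\qquad J=-\ln\sum_ae^{-G(a)},\qquad S^o(a)=e^{J-G(a)}.\tag{1}$$

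Then $D(SF\|I)=J+D(S\|S^o)$, so $S^o$ is the FPD optimum. A positive rule $S$ equals $S^o$ if and only if

$$\sum_xF(x|a)\ln\frac{S(a)F(x|a)}{I(a,x)}\quad\text{does not depend on }a,\tag{2}$$

and the common value is then $J$. These facts also hold for an un-normalised $I>0$.

Take all pds on the records as the parametric model, with a Dirichlet prior given by counts $n_1(d)>0$. The weighted Bayes rule then only increases the counts. The predictor and the decision rule are

$$M_t=n_t/N_t,\qquad N_t=\sum_dn_t(d),\qquad S_t(a)=\sum_xM_t(a,x).$$

The record $d_t$ has conditional pd $S_tF$, and

$$n_{t+1}(d)=n_t(d)+g_tW_t(d)\mathbf 1[d=d_t],\qquad W_t(d)=\min\Big\{w\Big(\frac{I(d)}{M_t(d)}\Big),\overline W_t\Big\}.\tag{3}$$

The function $w$ is called the *weight*. For chosen $p\ge1$ and $\overline W\ge1$, the gain and the bound are

$$g_t=\nu_t^{1-1/p},\qquad\overline W_t=\overline W\,\nu_t^{1/(2p)},\qquad\nu_t=\frac{\min_dn_t(d)}{\min_dn_1(d)}.\tag{4}$$

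A value $p>1$ favours recent records and so acts as forgetting. The choice $p=1$, $w(r)=\min\{r,\overline W\}$ with $\overline W>1$ is the predictor-normalised rule of [13]. The mean of $W_1(d_1),\dots,W_t(d_t)$ is denoted $\Lambda_t$.

A continuous weight $w:(0,\infty)\to(0,\infty)$ is *regular* if:

- for some $\bar r\in(1,\infty]$, it is strictly increasing on $(0,\bar r)$ and constant on $[\bar r,\infty)$;
- $\ln w(e^s)$ is uniformly continuous for $s\ge0$.

The second condition implies that $\ln w(e^s)$ grows at most linearly.

The function $\psi(W)=W-1-\ln W$ maps $[1,\infty)$ increasingly onto $[0,\infty)$. For $\epsilon>0$, the *Lambert weight* is

$$w_\epsilon(r)=\psi^{-1}\big(\ln(r/\epsilon)\big)=-\mathcal W_{-1}\Big(-\frac{\epsilon}{er}\Big),\qquad r\ge\epsilon,\tag{5}$$

where $\mathcal W_{-1}$ is the lower real branch of the Lambert function [5]. For $r<\epsilon$, put $w_\epsilon(r)=r/\epsilon$. These values are never used if $I\ge\epsilon$. The weight is regular, because $d\ln w_\epsilon/d\ln r=1/(w_\epsilon-1)$ for $r>\epsilon$.

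## 3 Questions on the Choice of the Weight

The predictor in (3) both generates the data and determines their weights. It need not converge to the true closed loop, so it is unclear whether any weight can extract (1) from it. This leads to four questions: i) Does the rule (3) *converge* without forced exploration? ii) Does some weight make its limit *optimal* in every environment, also over several stages? iii) Is such a weight *unique*? iv) Which *other divergences* can the rule minimise?

## 4 Answers to the Questions

Three standard facts are used [8, 16].

- (F1) Adapted events a.s. occur infinitely often where the sum of their conditional probabilities diverges.
- (F2) A martingale a.s. converges where the conditional variances of its increments are summable.
- (F3) A non-negative adapted integrable sequence $Y_t$ converges a.s. if $\sum_t(\mathsf E_tY_{t+1}-Y_t)^+<\infty$ a.s.

The first proposition answers i). Its proof adds two functions. One is a convex relative of the free energy behind the EM algorithm [15]. The other is the relative entropy familiar from replicator dynamics [9], which keeps the predictor away from the boundary.

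**Proposition 1 (On Convergence)** *Let $w$ be regular. There is exactly one positive pd $M^*$, with action marginal $S^*$, such that*

$$\lambda M^*=S^*F\,w(I/M^*)\quad\text{for some }\lambda>0.\tag{6}$$

*Almost surely, $M_t\to M^*$, $\Lambda_t\to\lambda$, and the bound $\overline W_t$ is eventually inactive.*

*If $\bar r=\infty$, the same holds when $I$ is any positive function and (3) uses, instead of $I$, positive functions $I_t\to I$ known before $d_t$ is drawn.*

Summing (6) over $x$ gives the identity

$$\sum_xF(x|a)\,w\big(I(a,x)/M^*(a,x)\big)=\lambda\quad\text{for all }a.\tag{7}$$

The values of $I/M^*$ are called the *limit ratios*.

**Proof** *Step 1: the potential.* Let $S_M$ be the action marginal of a pd $M$. For $c\in[1,\infty]$, put

$$V_c(M)=D(M\|S_MF)-\sum_d\int_0^{M(d)}\ln\min\{w(I(d)/m),c\}\,dm,\qquad V=V_\infty.$$

The first term is convex, by joint convexity of the KLD. Each remaining term is convex, since $w$ is non-decreasing. All $V_c$ are continuous on the closed simplex, and $V_c\downarrow V$ uniformly as $c\to\infty$. At positive $M$,

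$$\nabla V_c(M)=\ln\frac{M}{S_MF\,\min\{w(I/M),c\}}.\tag{8}$$

Let $M$ minimise $V$. If $S_M(a)>0=M(a,x)$, then moving mass to $(a,x)$ has slope $-\infty$. Hence $M(a,\cdot)$ is positive whenever $S_M(a)>0$, and the Lagrange condition gives (6) for these actions.

The number $\lambda$ is the mean of $w(I/M)$ under $S_MF$, and $\lambda<\sup w$. This is clear for $\bar r=\infty$. Otherwise, it holds because $I\le M$ at some point of the support of $M$.

If $S_M(a)=0$, then moving towards the pd with action $a$ and response pd $F(\cdot|a)$ has slope $\ln\lambda-\ln\sup w<0$. Thus minimisers are positive. By convexity, they are exactly the positive solutions of (6).

Suppose that $M\ne M'$ are minimisers. Each convex summand of $V$ is then affine between them. As $D(M\|S_MF)=\sum_aS_M(a)D(M(\cdot|a)\|F(\cdot|a))$, this forces $M(\cdot|a)=M'(\cdot|a)$ for all $a$. So, for some $a$, the two pds differ at every $(a,x)$. The corresponding integrals are affine only if $w(I/M)=\sup w$ at every $(a,x)$. This contradicts (7) and $\lambda<\sup w$.

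*Step 2: the counts.* If $\nu_t$ stays bounded, then $N_t=O(t)$. The conditional probability of $d$ is at least $F(x|a)n_1(d)/N_t$, which is then not summable. By (F1), each record occurs infinitely often. The increments of the counts are bounded away from zero, so $\nu_t\to\infty$, a contradiction. Hence $\nu_t\to\infty$ and $\overline W_t\to\infty$.

Put $\xi_t(d)=g_tW_t(d)/n_t(d)$ and $\xi_t=\xi_t(d_t)$. By (4), $\xi_t(d)\le Kn_t(d)^{-1/(2p)}$. An occurrence of $d$ changes its count from $n$ to $n'=(1+\xi_t)n\le Kn$, and so $\xi_t^2\le K\int_n^{n'}u^{-1-1/(2p)}du$. Therefore

$$\max_d\xi_t(d)\to0,\qquad\sum_t\xi_t^2\le K.\tag{9}$$

*Step 3: the drift.* Put $\gamma_t(d)=g_tW_t(d)/(N_t+g_tW_t(d))$ and $\gamma_t=\gamma_t(d_t)\le\xi_t$. With $\delta_d$ the unit mass at $d$,

$$\Delta_t=M_{t+1}-M_t=\gamma_t(\delta_{d_t}-M_t),\qquad|\Delta_t|\le\xi_tM_t.$$

Further, $\mathsf E_t\Delta_t=\bar\gamma_t(Q_t-M_t)$, where $\bar\gamma_t=\mathsf E_t\gamma_t$ and $Q_t(d)=S_t(a)F(x|a)\gamma_t(d)/\bar\gamma_t$ is a pd.

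Write $u_t=\nabla V_{\overline W_t}(M_t)$. By (8), (9) and regularity, $u_t$ equals $\ln(M_t/Q_t)$ up to a term independent of $d$ and a term $o(1)$. The latter also absorbs the replacement of $I$ by $I_t$. Define

$$L_t(M)=V_{\overline W_t}(M)-V(M^*)+D(M^*\|M)\ge0,$$

which is non-increasing in $t$. The inequalities $1-y\le-\ln y$ and $D(Q_t\|M_t)\ge0$ give

$$1-\sum_dM^*\frac{Q_t}{M_t}\le\sum_d(M^*-Q_t)\ln\frac{M_t}{Q_t}=\langle u_t,M^*-Q_t\rangle+o(1).$$

The left-hand side is the derivative of $D(M^*\|\cdot)$ at $M_t$ in the direction $Q_t-M_t$. Adding $\langle u_t,Q_t-M_t\rangle$ and using convexity yields

$$\langle\nabla L_t(M_t),Q_t-M_t\rangle\le\langle u_t,M^*-M_t\rangle+o(1)\le V(M^*)-V(M_t)+o(1).\tag{10}$$

*Step 4: the noise.* Let $\ell_t=L_t(M_t)$ and $\zeta_t=\langle\nabla L_t(M_t),\Delta_t\rangle$. Between $M_t$ and $M_{t+1}$, all coordinates change by factors $1+O(\xi_t)$. By regularity, the gradient (8) changes by $o(1)$. Since $\|\Delta_t\|_1\le2\gamma_t$, for large $t$

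$$\ell_{t+1}\le\ell_t+\zeta_t+o(1)\gamma_t+\xi_t^2,\tag{11}$$

where $\xi_t^2$ bounds the remainder of $D(M^*\|\cdot)$.

By (8), $|\nabla V_{\overline W_t}(M)|\le K(1+|\ln M|)$ coordinatewise. Thus $M|\nabla L_t(M)|\le K$ and $|\zeta_t|\le K\xi_t$. By (9) and (F2), the series $\sum(\zeta_t-\mathsf E_t\zeta_t)$ and $\sum(\gamma_t-\bar\gamma_t)$ converge. Moreover, $\prod_{\tau<t}(1-\gamma_\tau)=N_1/N_t\to0$, so $\sum\bar\gamma_t=\infty$.

Fix $c>0$. As $M^*$ is the unique minimiser, there is $c'>0$ such that, for large $t$, $\ell_t\ge c$ implies $V(M_t)-V(M^*)\ge3c'$. For such $t$, (10) and (11) give

$$\ell_{t+1}\le\ell_t-c'\bar\gamma_t+s_t,\qquad s_t=\zeta_t-\mathsf E_t\zeta_t+c'(\gamma_t-\bar\gamma_t)+\xi_t^2,$$

and $\sum s_t$ converges. Hence $\ell_t<c$ infinitely often. By (11), $\ell_{t+1}\le\ell_t+o(1)$ always, so late excursions above $c$ exceed it only by $o(1)$. Thus $\ell_t\to0$ and $M_t\to M^*$.

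Consequently, the bound becomes inactive and $\mathsf E_tW_t(d_t)\to\lambda$. Finally, (F2) and Kronecker's lemma give

$$\Lambda_t-\frac1t\sum_{\tau\le t}\mathsf E_\tau W_\tau(d_\tau)=o(t^{-\beta})\quad\text{for every }\beta<1/2.\tag{12}$$

This proves $\Lambda_t\to\lambda$. □

The answer to ii) comes from comparing (7) with (2). The Lambert weight makes these two conditions coincide.

**Proposition 2 (On Optimality of the Lambert Weight)** *Let $w=w_\epsilon$ and $I\ge\epsilon$, with $I$ possibly un-normalised. Then*

$$S^*=S^o,\qquad\psi(\lambda)=\ln(1/\epsilon)-J.\tag{13}$$

*Let $0<\theta_0\le\min\{1,2p/\lambda\}$, and let $\|I_t-I\|^2=O(t^{-\theta})$ for all $\theta<\theta_0$, as holds for $I_t=I$. Then $\|M_t-M^*\|^2$, $|\Lambda_t-\lambda|^2$ and $D(S_t\|S^o)$ are $O(t^{-\theta})$ for all $\theta<\theta_0$.*

**Proof** Put $r=I/M^*>\epsilon$ and $W=w_\epsilon(r)>1$. By (6), $rW=\lambda I/(S^*F)$. Thus (5) reads

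$$W=1+\ln(rW/\epsilon)=1+\ln(\lambda/\epsilon)-\ln(S^*F/I).$$

Average this with $F(\cdot|a)$ and use (7). The sum in (2) equals $\ln(1/\epsilon)-\psi(\lambda)$ for every $a$, which proves (13).

For the rate, convergence of $M_t$ gives $g_t\sim cN_t^{1-1/p}$ for some $c>0$. Hence $N_{t+1}^{1/p}-N_t^{1/p}=(c/p+o(1))W_t(d_t)$, and $N_t^{1/p}\sim c\lambda t/p$. It follows that $\bar\gamma_t\sim p/t$ and $\max_d\gamma_t(d)=O(1/t)$.

Put $z=z_t=M_t/M^*-1$, $\|z\|_*^2=\sum M^*z^2$ and $\bar z(a)=\sum_xM^*(x|a)z(a,x)$. Linearisation gives, up to a term independent of $d$,

$$\frac{Q_t-M_t}{M^*}=\bar z-\frac W{W-1}\,z+O\big(\|z\|_*^2+\|I_t-I\|+1/t\big).$$

The omitted term plays no role, since $\sum M^*z=0$. By (6), $\sum_xM^*(x|a)/W(a,x)=1/\lambda$. The Cauchy-Schwarz inequality then yields

$$\bar z(a)^2\le\Big(1-\frac1\lambda\Big)\sum_xM^*(x|a)\frac W{W-1}z^2.$$

Therefore

$$\sum_dM^*z\Big(\bar z-\frac W{W-1}z\Big)\le-\frac1\lambda\sum_dM^*\frac W{W-1}z^2\le-\frac{\|z\|_*^2}\lambda.$$

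Take $0<\theta<\theta'<\theta_0$. Expanding the square, and bounding the cross terms by Young's inequality, gives for large $t$

$$\mathsf E_t\|z_{t+1}\|_*^2\le(1-\theta'/t)\|z_t\|_*^2+O(t^{-1-\theta'}).$$

By (F3), $t^\theta\|z_t\|_*^2$ converges. The claim on $\Lambda_t$ follows from (12) and $\mathsf E_tW_t(d_t)-\lambda=O(\|z_t\|_*+\|I_t-I\|)$. Finally, $D(S_t\|S^o)=O(\|z_t\|_*^2)$. □

By (13), the mean weight encodes the optimal value $J$. This allows information to pass between stages, in the manner of temporal-difference learning [18].

Split one trajectory into consecutive blocks of $H$ stages. At stage $h$, the action $a$ moves the state $y\in\boldsymbol x$ to $x\in\boldsymbol x$ with probability $F_h(x|a,y)>0$. The ideal factors are pds $I_h(a,x|y)\ge\epsilon>0$.

The strategy minimising the KLD of a block is given by backward recursion [11, 12]. With $J_{H+1}=0$, the value $J_h(y)\ge0$ and the rule $S_h^o(\cdot|y)$ are obtained from (1) applied to $F_h(\cdot|\cdot,y)$ and $I_h(a,x|y)e^{-J_{h+1}(x)}$. For other rules $S_h$, the excess KLD of the block is the expectation of $\sum_hD(S_h(\cdot|x_{h-1})\|S_h^o(\cdot|x_{h-1}))$.

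Let each pair $(h,y)$ run its own copy of (3)–(4) at its visits. It has a predictor $M_h(\cdot|y)$ and a current mean weight $\Lambda_h(y)$. Put $\Lambda_h(y)=1$ before the first visit and for $h=H+1$. The weight, before it is bounded, is the root $W\ge1$ of

$$\psi(W)=\ln\frac{I_h(a,x|y)}{\epsilon\,M_h(a,x|y)}+\psi\big(\Lambda_{h+1}(x)\big).\tag{14}$$

**Corollary 1 (Optimality over a Finite Horizon)** *In this setting, for every $p\ge1$, all decision rules converge a.s. to the FPD-optimal ones. If $p\ge1+H\ln(1/\epsilon)$, the excess KLD of the strategy used in block $t$ is a.s. $O(t^{-\theta})$ for every $\theta<1$.*

**Proof** Every state has conditional probability at least $\min F_h>0$ after a step at stage $h$. Hence each pair $(h,y)$ is a.s. visited between $ct$ and $t$ times in the first $t$ blocks, for some $c>0$ and all large $t$. Polynomial rates are thus the same on all local clocks.

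Put $\bar\lambda=\psi^{-1}(H\ln(1/\epsilon))$ and $\theta_0=\min\{1,2p/\bar\lambda\}$. We show by backward induction that $\Lambda_h(y)\to\lambda_h(y)$, where

$$\psi(\lambda_h(y))=(H-h+1)\ln(1/\epsilon)-J_h(y),\tag{15}$$

with squared error $O(t^{-\theta})$ for all $\theta<\theta_0$. This is trivial for $h=H+1$.

The weight (14) is the Lambert weight for the function $I_he^{\psi(\Lambda_{h+1})}$, which is known before the action is drawn. By the induction hypothesis, this function converges at the required rate to $\epsilon^{-(H-h)}I_he^{-J_{h+1}}\ge\epsilon$. Propositions 1 and 2 identify the limit rule as $S_h^o(\cdot|y)$, and (13) gives (15). In particular, $\lambda_h(y)\le\bar\lambda$, so Proposition 2 also gives the rates of $\Lambda_h(y)$ and of $D(S_h\|S_h^o)$.

Finally, $\psi(W)\ge W/2-\ln2$ implies $\bar\lambda/2\le H\ln(1/\epsilon)+\ln2$. The stated choice of $p$ therefore makes $\theta_0=1$. □

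The answer to iii) is affirmative, even if the weight may be tailored to the ideal.

**Proposition 3 (On Uniqueness)** *Fix an ideal pd $I$ and let $|\boldsymbol x|\ge3$. A regular weight gives $S^*=S^o$ for every environment if and only if there are constants $A$ and $B>0$ such that*

$$w(r)=A+B\ln(r\,w(r))\tag{16}$$

*at all limit ratios of all environments. At these ratios, $w=Bw_\epsilon$ with $\ln\epsilon=1-A/B-\ln B$.*

**Proof** Sufficiency follows by averaging (16), as in Proposition 2. For necessity, define $\mu$ by $\mu(1/(rw(r)))=1/r$. It is an increasing homeomorphism of $(0,\infty)$. It is locally Lipschitz, since $\ln r$ changes by no more than $\ln(rw(r))$ does.

Put $v=S^oF/(\lambda I)$. Then (6) says $M^*=I\mu(v)$, and so

$$\sum_xI(a,x)\,\mu(v(a,x))=S^o(a)\quad\text{for all }a.\tag{17}$$

By (1), $S^o(a)\propto I(a)e^{-\kappa_a}$, where $I(a)$ is the action marginal of $I$ and $\kappa_a=D(F(\cdot|a)\|I(\cdot|a))$.

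Fix $a$ and consider the environments with $\kappa_b>0$ for some $b\ne a$. The sums $\sum_{b\ne a}I(b)e^{-\kappa_b}$ fill an open interval. Hence the pairs $(F(\cdot|a),S^o(a))$ fill an open connected set. Such a pair is the image of $v(a,\cdot)$ under

$$v\mapsto\Big(\frac{I(a,\cdot)v}{\sum_xI(a,x)v_x},\ \sum_xI(a,x)\mu(v_x)\Big).$$

This map is a homeomorphism of the positive orthant onto the product of the open simplex and $(0,\infty)$. So the vectors $v(a,\cdot)$ fill an open connected set $U_a$.

Take a non-constant $v\in U_a$ with $\mu$ differentiable at all its coordinates. Move $F(\cdot|a)$ along the smooth level set of $\kappa_a$, keeping the rest of $F$ fixed. The rule $S^o$ does not change. Neither does $\lambda$, since (17) for another action determines it. Differentiating (17) along the level set shows that the points $(\ln v_x,\mu'(v_x))$, $x\in\boldsymbol x$, lie on one line.

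Now take an open box within $U_a$. Fix all coordinates but one at distinct points of differentiability. As $|\boldsymbol x|\ge3$, they determine the line. Thus $\mu'$ is affine in $\ln v$ almost everywhere on the remaining side of the box, and everywhere there by the Lipschitz property. So $\mu'$ is locally affine in $\ln v$ on the open set $R_a$ of all coordinates of points of $U_a$.

The set $R_a$ is an interval, because $U_a$ is connected and contains a constant vector, obtained for $\kappa_a=0$. Choose an environment with all $\kappa_a$ equal and positive. Then $S^o(a)=I(a)$, and (17) shows that $\mu(v(a,\cdot))$ averages to one. Hence every $R_a$ contains $\mu^{-1}(1)$, and $R=\bigcup_aR_a$ is an interval. Integration gives $\mu(v)=v(A-B\ln v)+C$ on $R$, that is,

$$w=A+B\ln(rw)+C\,rw.$$

Take an environment with all $\kappa_a$ positive but not all equal. Averaging with $F(\cdot|a)$ gives

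$$\lambda=A+B(\ln\lambda-J)+C\lambda I(a)/S^o(a).$$

The last ratio depends on $a$, so $C=0$. As $w$ is strictly increasing near $r=1$, we have $B>0$.

Equation (16) now reads $\psi(w/B)=\ln(r/\epsilon)$ on an open interval. Since $w$ is non-decreasing, it lies on the branch $w/B\ge1$. The limit ratios of the remaining environments are covered by continuity. □

For iv), put $\ln_\alpha z=(z^{1-\alpha}-1)/(1-\alpha)$ and $\ln_1=\ln$. For a strictly convex differentiable $f$ on $(0,\infty)$, let $D_f(P\|I)=\sum If(P/I)$. The Rényi divergence of order $\alpha\ne1$ is an increasing function of $D_f$ with $f(u)=u^\alpha/(\alpha-1)$. The order one means the KLD.

**Proposition 4 (On the Attainable Divergences)** *Let $w$ be regular and $r_0\in[0,1)$. Consider all tasks, of all finite sizes, whose limit ratios exceed $r_0$. If $S^*$ minimises one fixed $D_f(SF\|I)$ in all of them, then*

$$w(r)=A+B\ln_\alpha(r\,w(r)),\qquad r>r_0,\tag{18}$$

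*for some $A$, $B>0$ and $\alpha>0$. If $D_f$ is the KLD, then $\alpha=1$. Conversely, (18) makes $S^*$ minimise the Rényi divergence of order $\alpha$ in all these tasks.*

*Every order $\alpha>0$ occurs for $r_0>0$. For $r_0=0$, exactly the orders $\alpha\in(0,1)$ occur.*

**Proof** Put $z=rw(r)$, and write $P[\cdot]$ for the mean under a finitely supported pd $P$ on $(r_0,\infty)$.

The curve $(w,z)$ does not lie on a line. Indeed, $w$ is not constant, and $z=c_1+c_2w$ would keep $r=z/w$ bounded as $r\to\infty$. The curve has points on both sides of the diagonal. Hence $(\lambda,\lambda)$ is interior to its convex hull for all $\lambda$ in an open interval. For such a $\lambda$, there are $P_1,P_2$ with

$$P_1[w]=P_2[w]=\lambda,\qquad P_1[z]<\lambda<P_2[z].$$

Every such pair arises from a task with two actions. Split atoms so that both pds have the same number of them, at least two. Let $P_a$ have masses $F(x|a)$ at points $r(a,x)$, and choose $S>0$ with $\sum_aS(a)P_a[z]=\lambda$. Then $I=SFz/\lambda$ and $M^*=SFw/\lambda$ are pds satisfying (6), with $S^*=S$ and limit ratios $r(a,x)$.

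Optimality of $S$ gives $P_1[f'(\lambda/z)]=P_2[f'(\lambda/z)]$. A small amount of any $P$ with $P[w]=\lambda$ may be mixed into $P_1$. So $P[f'(\lambda/z)]$ has the same value for all such $P$.

The convex hull of the curve $(w,f'(\lambda/z))$ thus meets the line $w=\lambda$ in one point, while $\lambda$ is interior to the range of $w$. The hull therefore has no interior, and

$$f'(\lambda/z)=A_\lambda+B_\lambda w,\qquad B_\lambda\ne0.\tag{19}$$

For the KLD, this already gives (18) with $\alpha=1$.

In general, write $w=\phi(s)$ with $s=\ln z$. Comparing (19) at $\lambda$ and $\lambda e^{-\eta}$ yields

$$\phi(s+\eta)=b(\eta)+q(\eta)\phi(s)$$

for small $\eta\ge0$. This classical equation [1] is solved as follows. The functions $b,q$ are continuous and $q(0)=1$, since $\phi$ is continuous and non-constant. Integrating over $\eta\in[0,\delta]$, with $\delta$ small, shows that $\phi$ is differentiable and

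$$\phi'(s)\int_0^\delta q=b(\delta)+(q(\delta)-1)\phi(s).$$

This linear equation gives (18) with a real $\alpha$ and $B>0$. The requirement $z/w=r\to\infty$ forces $\alpha>0$.

Conversely, (18) and (7) make $\sum_xF\ln_\alpha(\lambda I/(S^*F))$ independent of $a$. This is the optimality condition of the convex problem of order $\alpha$.

For $r_0>0$, the formulas $w=1+\ln_\alpha u$ and $r=r_0u/w$, $u\ge1$, define a solution of (18). Here $r\to\infty$, and $d\ln w/d\ln r=u^{1-\alpha}/(\alpha\ln_\alpha u)$ is positive for $u>1$ and bounded for large $u$. So the solution extends to a regular weight. For $r_0=0$ and $\alpha<1$, take $w=r^{(1-\alpha)/\alpha}$. For $r_0=0$ and $\alpha\ge1$, (18) would make $w$ negative near $r=0$. □

In particular, no single regular weight solves all FPD tasks, so some dependence on the ideal, as in (5), is unavoidable. Also, the bounded ratio $\min\{r,\overline W\}$ is not of the form (18). It therefore minimises no fixed $D_f$ across tasks.

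## 5 Illustrative Example

The example compares the limits of two weights in closed form. There are two actions and two responses. The ideal is uniform in the action, and its response pd is $(1-\delta,\delta)$ with small $\delta$. The safe action $1$ has exactly this response pd. The risky action $2$ has the response pd $(1/2,1/2)$. Put $\sigma=\sqrt{\delta(1-\delta)}$.

By Proposition 2, the Lambert weight with $\epsilon=\delta/2$ leads to

$$S^o(2)=\frac{2\sigma}{1+2\sigma},\qquad J=\ln\frac2{1+2\sigma}<\ln2.$$

Now take $w(r)=\min\{r,3\}$, the weight used in the example of [13]. Put $\beta_a=\sum_x\sqrt{F(x|a)I(x|a)}$, so that $\beta_1^2=1$ and $\beta_2^2=1/2+\sigma$. Substitution shows that (6) is solved by

$$\lambda=\frac{\beta_1^2+\beta_2^2}2,\qquad S^*(a)=\frac{\beta_a^2}{2\lambda},\qquad M^*(x|a)=\frac{\sqrt{F(x|a)I(x|a)}}{\beta_a},$$

with all limit ratios at most $2$. Thus $S^*(2)=(1+2\sigma)/(3+2\sigma)>1/3$. The resulting KLD exceeds $\frac13\ln\frac1{2\sigma}$, which is unbounded as $\delta\to0$. Table 1 gives numerical values.

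**Table 1.** Limit probability of the risky action and limit KLD.

| $\delta$ | ratio weight: $S^*(2)$ | ratio weight: KLD | Lambert weight: $S^*(2)$ | Lambert weight: KLD |
|---|---|---|---|---|
| $10^{-2}$ | 0.375 | 0.637 | 0.166 | 0.512 |
| $10^{-4}$ | 0.338 | 1.375 | 0.020 | 0.673 |
| $10^{-8}$ | 0.333 | 2.896 | 0.0002 | 0.693 |

However strongly the ideal rejects the second response, the ratio weight keeps choosing the risky action more than a third of the time.

## 6 Concluding Remarks

For finite tasks with positive probabilities, the gap between the lazy FPD and the FPD can be closed by changing the weight. The learnt predictor then converges, in general, to neither the ideal nor the true loop. Its action marginal is nevertheless exactly optimal.

The dynamic version stores $O(H|\boldsymbol x|^2|\boldsymbol a|)$ numbers and updates one table per step. It forms no separate environment model and performs no backward sweep. By (15), its mean weights take over the role of the value function.

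The results concern a fixed ideal and an unrestricted Dirichlet model. The rates are asymptotic, and their constants depend on the task.

Open problems: i) A stationary version of (14) for discounted or average KLD lacks the ordering of stages used in Corollary 1, and its convergence is not proved here. ii) Restricted parametric models need not preserve the convexity of the potential. iii) Continuous responses admit no positive lower bound on a Gaussian ideal, so they call for a weight that adapts to the data.

## References

1. Aczél, J.: Lectures on Functional Equations and Their Applications. Academic Press, New York (1966)
2. Beggs, A.W.: On the convergence of reinforcement learning. Journal of Economic Theory 122(1), 1–36 (2005)
3. Bierkens, J., Kappen, B.: KL-learning: Online solution of Kullback-Leibler control problems. arXiv:1112.1996 (2011)
4. Brun, M., Sun, X.A.: On the convergence of success conditioning for policy optimization. arXiv:2610.03642 (2026)
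5. Corless, R.M., Gonnet, G.H., Hare, D.E.G., Jeffrey, D.J., Knuth, D.E.: On the Lambert W function. Advances in Computational Mathematics 5, 329–359 (1996)
6. Daudel, K., Douc, R., Roueff, F.: Monotonic alpha-divergence minimisation for variational inference. arXiv:2103.05684 (2021)
7. Guy, T.V., Fakhimi Derakhshan, S., Štěch, J.: Lazy fully probabilistic design: Application potential. In: European Conference on Multi-Agent Systems (2017)
8. Hall, P., Heyde, C.C.: Martingale Limit Theory and Its Application. Academic Press, New York (1980)
9. Hofbauer, J., Sigmund, K.: Evolutionary Games and Population Dynamics. Cambridge University Press (1998)
10. Ito, K., Kashima, K.: Risk-sensitive control as inference with Rényi divergence. arXiv:2411.01827 (2024)
11. Kárný, M.: Towards fully probabilistic control design. Automatica 32(12), 1719–1722 (1996)
12. Kárný, M., Guy, T.V.: Fully probabilistic control design. Systems & Control Letters 55(4), 259–265 (2006)
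13. Kárný, M., Macek, K., Guy, T.V.: Lazy fully probabilistic design of decision strategies. In: Advances in Neural Networks – ISNN 2014. Springer (2014)
14. Kungurtsev, V., Russo, G.: Towards Tsallis fully probabilistic design. arXiv:2602.23892 (2026)
15. Neal, R.M., Hinton, G.E.: A view of the EM algorithm that justifies incremental, sparse, and other variants. In: Jordan, M.I. (ed.) Learning in Graphical Models, pp. 355–368. Kluwer (1998)
16. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Rustagi, J.S. (ed.) Optimizing Methods in Statistics, pp. 233–257. Academic Press (1971)
17. Štrupl, M., Faccio, F., Ashley, D.R., Srivastava, R.K., Schmidhuber, J.: Reward-weighted regression converges to a global optimum. arXiv:2107.09088 (2021)
18. Sutton, R.S.: Learning to predict by the methods of temporal differences. Machine Learning 3, 9–44 (1988)
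19. Xu, Z., Lu, Q., Yu, C., Zhao, T.: Approximation of log-partition function in policy mirror descent induces implicit regularization for LLM post-training. arXiv:2602.05933 (2026)
20. Zugarová, E., Guy, T.V.: Similarity-based transfer learning of decision policies. arXiv:2006.08768 (2020)
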